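\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Fit}{\mathbf{Fit}}
\newcommand{\Viol}{\mathbf{Viol}}
\newcommand{\wReg}{\overline{\Reg}}
\newcommand{\wFit}{\overline{\Fit}}
\newcommand{\wViol}{\overline{\Viol}}

\title{On the Price of an Unknown Path Length in Distributed\\ Online Convex Optimization with Local Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of agents that track the solutions of convex problems with local, time-varying constraints. Sharma et al.\ obtained sublinear dynamic regret and fit without Slater's condition, using step sizes that must be matched to the path length $C_T^*$ of the solutions. We show that such prior knowledge is necessary. Suppose that the agents see only values and gradients, or that two or more agents see their whole local functions but exchange finite bit strings. Then every horizon-free randomized algorithm has a two-dimensional instance with $C_T^*=o(T)$ on which its expected regret or fit is not $o(T)$.

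For gradient feedback in high dimension, we determine the price of not knowing the path length. Let $D$ be the network diameter, let $\eta$ be a known Slater margin, and let $\Gamma=\min\{T,\sqrt{DT(1+C)}\}$. If an algorithm keeps its cumulative violation below $\Gamma/128$ whenever the solution does not move, then its worst-case regret at path length $C$ is $\Omega(\min\{T,\Gamma/\eta\})$. A distributed algorithm that does not know $C$ attains this rate. Its regret falls to $O(\Gamma)$ once the allowed violation exceeds $\Gamma$ by a logarithmic factor. Up to constants, the same holds for fit on paths, square grids and complete graphs.
\end{abstract}

\section{Introduction}
In distributed Online Convex Optimization (OCO) with time-varying constraints, each agent commits to an action and only then learns about its own loss and constraints. Dynamic regret compares the actions with the solutions $\x_t^*$ of the successive global problems, and fit measures the accumulated constraint violation. The difficulty of an instance is measured by the path length $C_T^*$ of these solutions.

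Sharma, Khanduri, Shen, Bucci and Varshney \cite{sharma} proposed a primal-dual method for this problem that does not need Slater's condition. For step-size exponents $0<b<a<1$, they prove
\begin{equation}\label{eq:source}
\Reg_T=O\big(T^{\max\{a,1-a+b\}}+T^aC_T^*\big),\qquad
\Fit_T^2=O\big(T^{2-b}+T^{1+a-b}C_T^*+T^{2+2b-2a}\big).
\end{equation}
They summarize these bounds by saying that a sublinear path length gives sublinear regret and fit. For fixed exponents, however, \eqref{eq:source} requires $C_T^*=o(T^{1-a})$. The agents must therefore know something about $C_T^*$, a quantity that none of them observes.

Without functional constraints, such knowledge can be dispensed with at no cost in the rate \cite{ader}. In this work, we ask whether \eqref{eq:source} can be improved in the same way. It cannot, and under gradient feedback the extent of the failure is governed by the Slater margin.

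\subsection{Related Work}
\textbf{Dynamic Regret:} Path-length bounds originate in \cite{zinkevich}. The Ader algorithm \cite{ader} has regret $O(\sqrt{T(1+C)})$ against every comparator sequence of path length $C$, without knowing $C$. This rate is optimal.

\textbf{Constraints:} Long-term constraints were studied in \cite{mahdavi}, and with a dynamic benchmark in \cite{chen}. Sinha and Vaze \cite{sinha} obtain $O(\sqrt T)$ static regret and $O(\sqrt T\log T)$ violation without Slater's condition. The dynamic bounds of \cite{liu} also avoid that condition, but involve the variation of the constraint functions.

\textbf{Unknown Path Length:} The closest work is that of Supantha and Sinha \cite{supantha}. For a single agent that can project onto the feasible sets, they obtain regret and violation $O(\sqrt{T(1+C_T^*)})$ without knowing $C_T^*$. With gradient feedback, their bounds give regret $O((1+C_T^*)\sqrt T)$ and violation $O(T^{3/4}+\sqrt{T(1+C_T^*)})$. They also remark that $C_T^*$ may be treated as known, since it can be estimated by doubling. Doubling applies when the solutions can be computed. Our results show that nothing can replace it in the two information models considered here. Unknown path lengths also lead to weaker upper bounds in \cite{abdullah}.

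\textbf{Distributed OCO Problems:} Dynamic regret over networks was analyzed in \cite{shahrampour} without functional constraints. With time-varying local constraints, $O(\sqrt T)$ static regret was obtained together with $O(T^{3/4})$ violation in \cite{yi1}, and with $O(\sqrt T)$ violation under Slater's condition in \cite{yi2}.

\textbf{Lower Bounds:} The lower bounds of \cite{ader,sinha,wan} are sublinear whenever the path length is. The linear lower bound of \cite{mannor} concerns a comparator that is feasible only on average. Carmon and Hinder \cite{carmon} study the price of unknown parameters in stochastic optimization. We are not aware of an earlier lower bound on the price of not knowing $C_T^*$.

\subsection{Our Contributions}
Our lower bounds hold for randomized algorithms. They use one fixed linear loss and instances whose solutions are unique.
\begin{enumerate}
\item Without Slater's condition, no algorithm has sublinear regret and fit for all sublinear path lengths, already in the plane (Theorem \ref{thm:plane}). This holds for gradient feedback with unlimited communication. It also holds for two or more agents that see their whole local functions, if their messages are finite bit strings.
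\item For gradient feedback in dimension of order $T^2\log(2nT)$, where $n$ is the number of agents, we prove a quantitative lower bound in terms of the Slater margin and the distances in the network (Theorem \ref{thm:lower}).
\item We give an algorithm that knows the margin and matches this bound up to a constant factor (Theorem \ref{thm:upper}). The match holds on every connected graph for cumulative violation, and on graphs with two large, distant sets of agents for fit.
\end{enumerate}
Consequently, on a fixed network with gradient feedback, dimension-free sublinear guarantees for all sublinear path lengths exist exactly when the known margin stays bounded away from zero (Corollary \ref{cor}).

Since the benchmark is the solution itself, each instance has only one path length. The proofs therefore build two instances that the network cannot tell apart, one with a fixed solution and one with a moving solution. Actions that have small regret on the second have large fit on the first.

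\subsection{Paper Organization and Notations}
Sections \ref{sec:form} and \ref{sec:back} give the problem and the assumptions. Section \ref{sec:alg} describes the algorithm, Section \ref{sec:bounds} states the bounds, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $[\cdot]_+$ is the coordinatewise positive part. We use the convention $1/0=\infty$.

\section{Problem Formulation}\label{sec:form}
Let $\X$ be the unit ball of $\mathbb R^d$. In round $t\in[T]$, agent $i\in[n]$ plays $\x_{i,t}\in\X$. It then receives feedback about a loss $f_{i,t}:\X\to\mathbb R$ and a constraint function $g_{i,t}:\X\to\mathbb R^m$. The benchmark $\x_t^*$ solves
\begin{equation}\label{eq:problem}
\min_{\x\in\X}\ f_t(\x)\triangleq\frac1n\sum_{i=1}^nf_{i,t}(\x)
\quad\text{subject to}\quad g_{i,t}(\x)\le\mathbf 0\ \text{ for all } i\in[n].
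\end{equation}
An \emph{instance} is a sequence of such functions, fixed before play begins. Its path length up to round $t$ is $C_t^*=\sum_{\tau<t}\|\x^*_{\tau+1}-\x^*_\tau\|$. We call an instance \emph{static} if $C_T^*=0$. The functions of a static instance may still vary with time.

\subsection{Performance Metrics - Dynamic Regret and Fit}
As in \cite{sharma}, let
\[
\Reg_T=\frac1n\sum_{j=1}^n\sum_{t=1}^T\big(f_t(\x_{j,t})-f_t(\x_t^*)\big),\qquad
\Fit_T=\frac1{n^2}\sum_{i,j=1}^n\Big\|\Big[\sum_{t=1}^Tg_{i,t}(\x_{j,t})\Big]_+\Big\|.
\]
We also use the cumulative violation, which allows neither cancellation nor averaging:
\[
\Viol_T=\sum_{t=1}^T\max_{i,j}\big\|[g_{i,t}(\x_{j,t})]_+\big\|\ \ge\ \Fit_T .
\]
Our quantitative bounds are expressed through
\[
\Gamma_\Delta(C)\triangleq\min\big\{T,\sqrt{\Delta T(1+C)}\big\}.
\]

\section{Background and Assumptions}\label{sec:back}
\subsection{Network}
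\textbf{Assumption A:} The agents are the nodes of a connected undirected graph of diameter $D$, with $D=1$ if $n=1$. After each round, every agent sends one message to each neighbor.

\medskip
Thus what agent $i$ observes in round $t$ cannot affect the action of agent $j$ before round $t+\max\{1,\operatorname{dist}(i,j)\}$.

\subsection{Local Objective Functions and Constraints}
\textbf{Assumption B:}
\begin{enumerate}
\item[(B1)] The losses and the components of the constraints are convex and differentiable. On $\X$ we have $\|\nabla f_{i,t}\|,\|\nabla g_{i,t}\|\le1$ and $|f_{i,t}|,\|g_{i,t}\|\le2$.
\item[(B2)] For each $t$, problem \eqref{eq:problem} is feasible and has a unique solution.
\end{enumerate}
Requiring uniqueness strengthens the lower bounds. Theorem \ref{thm:upper} does not use it.

An instance has \emph{Slater margin} $\eta\in[0,1/4]$ if, for each $t$, some point of $\X$ makes every component of every $g_{i,t}$ at most $-\eta$. The case $\eta=0$ is the setting of \cite{sharma}.

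For a given algorithm, $\wReg(C)$, $\wFit(C)$ and $\wViol(C)$ denote the suprema of the three expected metrics over instances that satisfy Assumption B, have margin $\eta$, and have $C_T^*\le C$. The lower bounds use $m=2$, and the upper bound allows any $m$.

\subsection{Information Models}
An algorithm consists of measurable rules for actions and messages. The agents share a random seed and know the graph, $d$, $\eta$ and $T$. A \emph{horizon-free} algorithm does not use $T$. We consider two models.
\begin{itemize}
\item \textbf{Model G (gradients).} Agent $i$ observes the values and gradients of $f_{i,t}$ and $g_{i,t}$ at $\x_{i,t}$. Messages are unrestricted. The algorithm of \cite{sharma} is of this type.
\item \textbf{Model F (functions).} Here $n\ge2$, and agent $i$ observes the entire functions $f_{i,t}$ and $g_{i,t}$. Each message is a finite binary string, with no bound on its length.
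\end{itemize}

\subsection{Unconstrained Tracking}
We use the guarantee of Ader for linear losses.
\begin{lemma}[\cite{ader}]\label{lem:ader}
There is an absolute constant $A$ such that, for each $N$, a deterministic online algorithm on $\X$ satisfies
\[
\sum_{t=1}^N\langle\mathbf h_t,\x_t-\mathbf u_t\rangle\le A\Big(N\Big(1+\sum_{t<N}\|\mathbf u_{t+1}-\mathbf u_t\|\Big)\Big)^{1/2}
\]
for all vectors with $\|\mathbf h_t\|\le1$ and all $\mathbf u_t\in\X$.
\end{lemma}
Padding with zero losses gives the same bound for runs shorter than $N$.

\section{Distributed Capped-Penalty Algorithm}\label{sec:alg}
All agents play a common point $\x_t$. Define the convex function
\[
c_t(\x)=\max_i\|[g_{i,t}(\x)]_+\|\in[0,2].
\]
If $c_t(\x_t)>0$ and agent $i$ attains the maximum, let $\mathbf p_t=\nabla g_{i,t}(\x_t)^\top[g_{i,t}(\x_t)]_+/c_t(\x_t)$. Otherwise let $\mathbf p_t=\mathbf 0$. Then $\mathbf p_t$ is a subgradient of $c_t$ at $\x_t$ with norm at most one.

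Fix a breadth-first spanning tree. By passing partial sums and maxima upward, the root learns $\nabla f_t(\x_t)$, $c_t(\x_t)$ and $\mathbf p_t$ within $D$ exchanges. A further $D$ exchanges deliver the action for round $t+2D$ to every agent. With pipelining, each edge carries $O(d)$ real numbers per round.

Following \cite{weinberger}, the root handles this delay by running $2D$ independent copies of Algorithm \ref{alg}, one for each residue of $t$ modulo $2D$. The first action of each copy is fixed in advance. The input $B$ sets how much violation the user accepts on static instances.

\begin{algorithm}[ht]
\caption{One copy of the capped-penalty method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $B\ge0$ and margin $\eta\in[0,1/4]$
\State $N=\lceil T/(2D)\rceil$, \ $J=\lceil\log_2\min\{4/\eta,N\}\rceil$, \ $v=2AB/D$
\State \textbf{Initialize:} $e=0$, $Q=0$; start Ader with horizon $N$
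\For{each round $t$ assigned to this copy}
\State All agents play the point $\x_t$ proposed by Ader
\State Give Ader the vector $2^{-e-1}\big(\nabla f_t(\x_t)+2^e\mathbf p_t\big)$
\State $Q\gets Q+c_t(\x_t)$
\If{$e<J$ and $Q\ge6v$}
\State $e\gets e+1$, \ $Q\gets0$; restart Ader
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
A multiplier that grows exponentially with the accumulated violation is due to \cite{sinha}. We stop its growth at the classical exact-penalty level, of order $1/\eta$. This limits the regret when the budget is too small for the instance.
\end{rem}

\section{Dynamic Regret and Fit Bounds}\label{sec:bounds}
In all hard instances we write $\x=(s,\z)$ with $s\in\mathbb R$, and every loss is $f_{i,t}(\x)=-s$. Hence
\begin{equation}\label{eq:S}
\Reg_T=\sum_{t=1}^Ts_t^*-S,\qquad\text{where}\quad S\triangleq\frac1n\sum_{j=1}^n\sum_{t=1}^Ts_{j,t}.
\end{equation}

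\subsection{Some Intermediate Results}
\textbf{A planar pair of instances.} Let $d=2$, $\pi\in(0,1)$ and $\delta\in(0,1/2]$. Draw $a$ uniformly from $[0,1/2]$, and draw independent Bernoulli variables $\omega_t$ with mean $\pi$. Set
\[
g_{i,t}(s,z)=\tfrac12\big(\omega_ts,\ h_{i,t}(s,z)\big).
\]
The second component has a \emph{moving} version and a \emph{static} version.
\begin{itemize}
\item In Model F, let $h_{1,t}=z-bs$, and let $h_{i,t}=as-z$ for $i\ge2$. The moving instance has $b=a+\delta$, and the static instance has $b=a-\delta$.
\item In Model G, draw independent $\xi_{i,t},\xi'_{i,t}$ uniformly from $(0,1)$, and put
\[
H_{i,t}(z)=\frac{\xi_{i,t}(z-a)^2+\xi'_{i,t}(z-a)^4}{20},\qquad
\psi(w)=\int_0^{[w]_+}\min\{u,1\}\,du.
\]
The moving instance has $h_{i,t}=H_{i,t}$. The static instance has $h_{i,t}=H_{i,t}+\psi(\delta s-H_{i,t})$.
\end{itemize}

\begin{lemma}\label{lem:plane}
Both instances satisfy Assumption B, and the static one has $C_T^*=0$. In the moving one, $\x_t^*$ is one of two points at distance at most one, selected by $\omega_t$. We have $s_t^*=0$ if $\omega_t=1$, and $s_t^*\ge\sqrt3/2$ if $\omega_t=0$. For every algorithm in the corresponding model,
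\begin{equation}\label{eq:same}
\E_{\rm moving}S-\E_{\rm static}S\to0\qquad\text{as }\delta\to0.
\end{equation}
\end{lemma}

\begin{rem}
In Model F, the agents would have to compare two nearly equal numbers held at different nodes. This is a real-valued version of the greater-than problem of communication complexity \cite{viola}.
\end{rem}

\textbf{A pair of instances with a Slater margin.} Let $\mathcal S_1,\mathcal S_2\subseteq[n]$ be nonempty sets, possibly overlapping, and put
\begin{equation}\label{eq:sets}
\kappa=\frac{\min\{|\mathcal S_1|,|\mathcal S_2|\}}n,\qquad
\Delta=\max\{1,\operatorname{dist}(\mathcal S_1,\mathcal S_2)\},\qquad
\ell=\lceil\Delta/2\rceil .
\end{equation}
Fix $C\ge0$. Divide time into $K_0=\lceil T/\ell\rceil$ blocks of $\ell$ rounds, the last possibly shorter. Define
\[
K_1=\Big\lceil\frac{K_0}{\lfloor C\rfloor+1}\Big\rceil,\qquad
\theta_0=\frac1{\sqrt{8K_0}}\ \le\ \theta_1=\frac1{\sqrt{8K_1}},\qquad
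\mu=\max\{4\eta,\theta_1\}\le1 .
\]
Let $M=\lceil256K_0\ln(48nT/\theta_1)\rceil$ and $d\ge1+2K_0M$. For each block $k$ and each $\nu\in\{1,2\}$, reserve $M$ separate coordinates of $\z$. Let $\vv_k^\nu$ have independent uniform entries $\pm M^{-1/2}$ on these coordinates and zeros elsewhere. These $2K_0$ vectors are orthonormal.

In the \emph{static} instance, $\theta=\theta_0$ and all blocks form one phase. In the \emph{moving} instance, $\theta=\theta_1$ and each phase consists of $K_1$ consecutive blocks, the last possibly fewer. In both, put
\[
\z_k^\circ=\theta\sum_{k'\text{ in the phase of }k}(\vv_{k'}^1+\vv_{k'}^2),\qquad
\phi(w)=\begin{cases}0,&w\le-\theta/2,\\ (w+\theta/2)^2/\theta,&-\theta/2\le w\le0,\\ w+\theta/4,&w\ge0,\end{cases}
\]
and
\begin{equation}\label{eq:G}
G_k^\nu(s,\z)=\frac14\Big[\mu s-\langle\vv_k^\nu,\z\rangle+
\phi\Big(\langle\vv_k^{3-\nu},\z\rangle-\theta+\frac\theta{16}\|\z-\z_k^\circ\|^2\Big)\Big].
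\end{equation}
During block $k$, component $\nu$ of $g_{i,t}$ is $G_k^\nu$ if $i\in\mathcal S_\nu$, and is the constant $-1$ otherwise.

\begin{lemma}\label{lem:inst}
Both instances satisfy Assumption B and have margin $\eta$, with the same Slater point in all rounds. The solution in block $k$ is $(3\theta/(4\mu),\z_k^\circ)$. The static instance has $C_T^*=0$, and the moving instance has $C_T^*\le C$.
\end{lemma}

\begin{lemma}\label{lem:couple}
With these parameters, every algorithm in Model G satisfies
\[
\min\big\{\wFit(0)/\kappa,\ \wViol(0)\big\}+\frac\mu4\,\wReg(C)\ \ge\ \frac{\theta_1T}8 .
\]
\end{lemma}

\begin{rem}
Random orthogonal directions, distant groups of agents and blocks of rounds are standard tools for lower bounds \cite{nemirovski,scaman,wan}. The additional ingredient is the $\phi$ term in \eqref{eq:G}, which alone distinguishes the two instances. To detect it, a group must move in a direction held by the other group. The block ends before that direction can be communicated.
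\end{rem}

The last lemma concerns Algorithm \ref{alg}.
\begin{lemma}\label{lem:copy}
Consider an instance with margin $\eta$ that satisfies Assumption B, and let $r\ge A\sqrt{N(1+C_T^*)}$. Over the rounds of one copy,
\[
\sum_tc_t(\x_t)\le J(6v+2)+4r+2,\qquad
\sum_t\big(f_t(\x_t)-f_t(\x_t^*)\big)\le\frac{32r}\eta .
\]
If $r\le v$, the second sum is at most $2r$.
\end{lemma}

\subsection{Dynamic Regret and Fit Bounds}
Assumptions A and B are in force throughout this subsection.

\begin{theorem}[No Slater margin]\label{thm:plane}
Let $d=2$ and $\eta=0$. Consider any algorithm in Model G or Model F.
\begin{enumerate}
\item[(a)] Let $0<C\le T$. If $\wFit(0)\le C/128$, then some instance has $C_t^*\le Ct/T$ for all $t\le T$ and $\E\,\Reg_T\ge T/4$.
\item[(b)] If the algorithm is horizon-free, then there is a single infinite instance with $C_T^*=o(T)$ and
\[
\limsup_{T\to\infty}\frac{\max\{\E\,\Reg_T,\ \E\,\Fit_T\}}T>0 .
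\]
\end{enumerate}
\end{theorem}

\begin{rem}
Some restriction on information is needed. If whole functions can be observed and transmitted exactly, then playing $\x^*_{t-D}$ gives regret and fit at most $D(2+C_T^*)$. In particular, the failure in Model F requires a second agent.
\end{rem}

\begin{rem}
In Model G, dimension two is the smallest possible. For $d=1$, take the sign of $\mathbf p_t$ if $c_t(x_t)>0$, and the sign of $f_t'(x_t)$ otherwise. By convexity and (B2), this is the sign of $x_t-x_t^*$ whenever $x_t\ne x_t^*$. Giving these signs to $2D$ copies of Ader yields $\sum_t|x_t-x_t^*|=O(\Gamma_D(C_T^*))$, which bounds both regret and fit.
\end{rem}

\begin{theorem}[Lower bound with a Slater margin]\label{thm:lower}
There is an absolute constant $c_0$ such that the following holds for $d\ge c_0T^2\log(2nT)$, $\eta\in[0,1/4]$ and $C\ge0$. Let $\kappa$ and $\Delta$ be as in \eqref{eq:sets}. If an algorithm in Model G satisfies
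\[
\wFit(0)\le\frac{\kappa\,\Gamma_\Delta(C)}{128}\qquad\text{or}\qquad\wViol(0)\le\frac{\Gamma_\Delta(C)}{128},
\]
then
\[
\wReg(C)\ge\min\Big\{\frac T4,\ \frac{\Gamma_\Delta(C)}{128\,\eta}\Big\}.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $c_1$ such that the following holds in every dimension. Let $B\ge0$ and $L=1+\log_2\min\{4/\eta,T\}$. On every instance with margin $\eta$, the algorithm of Section \ref{sec:alg} satisfies
\[
\Fit_T\le\Viol_T\le c_1(\Gamma+LB),\qquad \Reg_T\le c_1\min\{T,\Gamma/\eta\},
\]
where $\Gamma=\Gamma_D(C_T^*)$. If $\Gamma\le B$, then $\Reg_T\le c_1\Gamma$.
\end{theorem}

\begin{corollary}\label{cor}
Consider Model G.
\begin{enumerate}
\item[(a)] Let $d\ge c_0T^2\log(2nT)$. On any connected graph, the infimum of $\wReg(C)$ over algorithms with $\wViol(0)\le V$ is
\[
\begin{cases}
\Theta\big(\min\{T,\Gamma_D(C)/\eta\}\big),&\text{if }\ c_1\Gamma_D(0)\le V\le\Gamma_D(C)/128,\\
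O\big(\Gamma_D(C)\big),&\text{if }\ V\ge2c_1L\,\Gamma_D(C).
\end{cases}
\]
Suppose that the sets in \eqref{eq:sets} can be chosen with $\kappa=\Omega(1)$ and $\Delta=\Omega(D)$, as on paths, square grids and complete graphs. Then the same holds with $\wFit(0)$ in place of $\wViol(0)$, with different constants.
\item[(b)] Fix the graph and a sequence of margins $\eta_T\in[0,1/4]$. There is a family of algorithms, indexed by $T$ and $d$, with
\[
\sup_d\max\{\wReg(C_T),\wFit(C_T)\}=o(T)\quad\text{for every sequence }C_T=o(T)
\]
if and only if $\liminf_T\eta_T>0$.
\end{enumerate}
\end{corollary}

\begin{rem}
These results show how far the dimension-free bounds \eqref{eq:source} can be improved. Fix the network, let $\eta=0$, and require fit $O(T^\varphi)$ on static instances, where $1/2<\varphi<1$. In \eqref{eq:source} this forces $b\ge2(1-\varphi)$ and $a\ge3(1-\varphi)$. The regret bound is then sublinear only for $C_T^*=o(T^{3\varphi-2})$.

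Theorem \ref{thm:upper} with $B=T^\varphi/L$ gives fit $O(T^\varphi)$ and regret $O(\sqrt{T(1+C_T^*)})$ for all path lengths up to order $T^{2\varphi-1}/\log^2T$. By Theorem \ref{thm:lower}, every gradient-feedback algorithm with this fit has linear regret, in high dimension, at some path length $O(T^{2\varphi-1})$. The exponent $2\varphi-1$ is therefore optimal.
\end{rem}

\section{Conclusion}\label{sec:conc}
Under gradient feedback, sublinear dynamic regret and fit can be obtained either from a known sublinear bound on the path length or from a known constant Slater margin. With neither, they cannot be guaranteed even in the plane. In high dimension, a violation allowance that is too small for the path length raises the regret from $O(\Gamma)$ to order $\min\{T,\Gamma/\eta\}$. We have not determined the regret inside the logarithmic window of Corollary \ref{cor}(a), or the role of a vanishing margin in fixed dimension. Our algorithm uses a spanning tree, and we leave open whether gossip steps alone can attain the same rates.

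\appendix
\section{Proof of Intermediate Lemmas}
\subsection{Proof of Lemma \ref{lem:plane}}
\textbf{Model F: the instances.} The functions are linear and $\|\nabla h_{i,t}\|\le\sqrt2$, so (B1) holds. The second components together require $as\le z\le bs$.

If $b=a-\delta$, this forces $s\le0$, and $s=0$ forces $z=0$. The unique solution is always the origin. If $b=a+\delta$, it forces $s\ge0$. The unique solution is then the origin when $\omega_t=1$, and $(1,a)/\sqrt{1+a^2}$ when $\omega_t=0$.

\textbf{Model F: proof of \eqref{eq:same}.} Fix the seed and all $\omega_t$. Write $S(a,b)$ for the value of $S$ in the run with parameters $a$ and $b$.

The possible lists $\tau$ of messages received by agent 1 form a countable set. Given $b$ and $\tau$, the rules of agent 1 determine the list $\Psi(b,\tau)$ of messages that it sends, and the sum $\sigma(b,\tau)=\sum_ts_{1,t}$. Both are measurable in $b$. Let $\Omega_{\tau,\tau'}$ be the set of $a\in[0,1/2]$ for which agent 1 receives $\tau$ and sends $\tau'$ in the run with $b=a$. These sets form a countable partition of $[0,1/2]$.

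Suppose that $a\in\Omega_{\tau,\tau'}$ and $\Psi(b,\tau)=\tau'$. By induction on the rounds, the runs with parameters $(a,b)$ and $(a,a)$ have the same messages. Only the actions of agent 1 can differ. Writing $I(b)$ for the indicator of $\Psi(b,\tau)=\tau'$, we obtain on $\Omega_{\tau,\tau'}$
\[
|S(a,a\pm\delta)-S(a,a)|\le2T\,|I(a\pm\delta)-I(a)|+|\sigma(a\pm\delta,\tau)-\sigma(a,\tau)| .
\]
The integral of the right side over $\Omega_{\tau,\tau'}$ tends to zero, by continuity of translation in $L^1$. It is also at most $4T$ times the measure of $\Omega_{\tau,\tau'}$. Dominated convergence, first over $(\tau,\tau')$ and then over the seed and the $\omega_t$, gives $\E|S(a,a\pm\delta)-S(a,a)|\to0$ for both signs. This implies \eqref{eq:same}.

\textbf{Model G: the instances.} Since $|z-a|\le3/2$, we have $0\le H_{i,t}\le1$ and $|H'_{i,t}|\le1$. The map $(u,w)\mapsto u+\psi(w-u)$ is convex and differentiable, and its partial derivatives are nonnegative with sum one. Hence the static $h_{i,t}$ is convex and differentiable, with gradient norm at most one. Thus (B1) holds.

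In the moving instance, $h_{i,t}\le0$ means $z=a$. The unique solution is $(0,a)$ when $\omega_t=1$, and $(\sqrt{1-a^2},a)$ when $\omega_t=0$. In the static instance, both terms of $h_{i,t}$ are nonnegative. So $h_{i,t}\le0$ means $z=a$ and $s\le0$, and the unique solution is always $(0,a)$.

\textbf{Model G: proof of \eqref{eq:same}.} Fix the seed and all $\omega_t$, and run the algorithm on the moving instance, which does not depend on $\delta$. Let $O_t$ list the pairs $(H_{i,\tau}(z_{i,\tau}),H'_{i,\tau}(z_{i,\tau}))$ for $i\in[n]$ and $\tau\le t$. The actions in round $t$ are measurable functions of $O_{t-1}$.

We show by induction that $(a,O_t)$ has a Lebesgue density. This holds for $t=0$. Suppose that it holds for $t-1$. The graph of a measurable function has measure zero, so almost surely $w_i=z_{i,t}-a\ne0$ for every $i$. The new pair of agent $i$ is
\[
\frac1{20}\begin{pmatrix}w_i^2&w_i^4\\2w_i&4w_i^3\end{pmatrix}\begin{pmatrix}\xi_{i,t}\\ \xi'_{i,t}\end{pmatrix},
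\]
and the displayed matrix has determinant $2w_i^5\ne0$. Conditionally on $(a,O_{t-1})$, the new pairs are therefore independent and have densities. This completes the induction.

In particular, $\min_{i,t}H_{i,t}(z_{i,t})>0$ almost surely. When this minimum exceeds $\delta$, the $\psi$ term and its gradient vanish at every queried point. The static run then coincides with the moving run. The probability of this event tends to one and $|S|\le T$, which proves \eqref{eq:same}.\qed

\subsection{Proof of Lemma \ref{lem:inst}}
Orthonormality gives $\|\z_k^\circ\|\le1/2$ and $\langle\vv_k^\nu,\z_k^\circ\rangle=\theta$. Put $q(\z)=\frac\theta{16}\|\z-\z_k^\circ\|^2$. On $\X$ we have $0\le q\le\theta/4$ and $\|\nabla q\|\le\theta/4$.

The function $\phi$ is convex and differentiable, with $0\le\phi'\le1$. Hence $G_k^\nu$ is convex and differentiable, $|G_k^\nu|\le1$, and
\[
\|\nabla G_k^\nu\|\le\tfrac14\big(1+(\sqrt2+\theta/4)^2\big)^{1/2}\le\tfrac12 .
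\]
This proves (B1). At $(-1,\mathbf 0)$ the argument of $\phi$ is at most $-3\theta/4$. So $G_k^\nu(-1,\mathbf 0)=-\mu/4\le-\eta$, which gives the margin.

Since $\phi(w)\ge w+\theta/4$ for all $w$, the inner products cancel when the two constraints are added:
\[
G_k^1+G_k^2\ge\tfrac12\big(\mu s-3\theta/4+q(\z)\big).
\]
Every feasible point thus has $s\le3\theta/(4\mu)$, with equality only if $\z=\z_k^\circ$. Both constraints vanish at $(3\theta/(4\mu),\z_k^\circ)$. This point lies in $\X$, because $\theta\le\mu$ bounds its squared norm by $9/16+1/4$. It is therefore the unique solution.

The solution changes only between phases, each time by at most one. The static instance has one phase, and the moving instance has at most $\lfloor C\rfloor+1$.\qed

\subsection{Proof of Lemma \ref{lem:couple}}
Let $\bar G_k^\nu=\frac14(\mu s-\langle\vv_k^\nu,\z\rangle)$. Then $\bar G_k^\nu\le G_k^\nu$ and $|\bar G_k^\nu|\le1/2$. We couple three runs that use the same seed and the same random vectors. They are the static run, the moving run, and a \emph{reference} run in which $\bar G_k^\nu$ replaces $G_k^\nu$. Denote the reference actions by $(\bar s_{j,t},\bar\z_{j,t})$, and the block containing round $t$ by $k(t)$.

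\textbf{Independence.} Call agent $j$ \emph{far} from $\mathcal S_\nu$ if $\max\{1,\operatorname{dist}(j,\mathcal S_\nu)\}\ge\ell$. Each member of $\mathcal S_\nu$ is far from $\mathcal S_{3-\nu}$. By the triangle inequality, each agent $j$ is far from at least one of the two sets. Fix such a set $\mathcal S_{\nu(j)}$.

In the reference run, $\vv_k^\nu$ enters only the feedback of $\mathcal S_\nu$ during block $k$. A block has at most $\ell$ rounds, so Assumption A gives
\begin{equation}\label{eq:indep}
j\text{ far from }\mathcal S_\nu\quad\Longrightarrow\quad\bar\z_{j,t}\text{ is independent of }\vv^\nu_{k(t)}.
\end{equation}

\textbf{Coupling.} Let $\mathcal E$ be the event that $\langle\vv^{3-\nu}_{k(t)},\bar\z_{i,t}\rangle\le\theta_0/4$ for all $t$, all $\nu$ and all $i\in\mathcal S_\nu$. By \eqref{eq:indep}, Hoeffding's inequality and a union bound,
\[
\Pr(\mathcal E^c)\le2nT\exp(-M\theta_0^2/32)\le\theta_1/24 .
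\]
On $\mathcal E$, in either instance, the argument of $\phi$ at each reference query is at most $\theta_0/4-\theta+\theta/4\le-\theta/2$. Both $\phi$ and $\phi'$ vanish there. By induction on the rounds, the three runs have identical actions and feedback on $\mathcal E$.

\textbf{Regret and fit.} For any of the runs, define
\[
Y=\frac1n\sum_{j=1}^n\sum_{t=1}^T\bar G_{k(t)}^{\nu(j)}(\x_{j,t}).
\]
In the static run, at least $\kappa n$ agents hold the constraint $G^{\nu(j)}_{k(t)}$ in every round. Hence $Y_{\rm static}\le\Fit_T/\kappa$ and $Y_{\rm static}\le\Viol_T$. Lemma \ref{lem:inst} and \eqref{eq:S} now give
\[
\min\{\wFit(0)/\kappa,\wViol(0)\}\ge\E Y_{\rm static},\qquad
\wReg(C)\ge\frac{3\theta_1T}{4\mu}-\E S_{\rm moving}.
\]
The random vectors have mean zero, so \eqref{eq:indep} implies $\E Y_{\rm ref}=\frac\mu4\E S_{\rm ref}$. Outside $\mathcal E$, the values of $Y$ in two runs differ by at most $T$, and the values of $S$ by at most $2T$. Adding the first inequality to $\mu/4$ times the second therefore gives the lower bound
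\[
\frac{3\theta_1T}{16}-\Big(1+\frac\mu2\Big)T\Pr(\mathcal E^c)\ \ge\ \frac{\theta_1T}8 ,
\]
as claimed.\qed

\subsection{Proof of Lemma \ref{lem:copy}}
Call the rounds that use multiplier $2^e$ \emph{epoch} $e$. Let $R_e$ and $Q_e$ be the regret and the violation in that epoch. The vectors given to Ader have norm at most one, and any subsequence of the solutions has path length at most $C_T^*$. Since $c_t(\x_t^*)=0$, convexity and Lemma \ref{lem:ader} give
\begin{equation}\label{eq:epoch}
R_e+2^eQ_e\le2^{e+1}r .
\end{equation}

\textbf{Regret.} Summing \eqref{eq:epoch} gives $\sum_eR_e\le2^{J+2}r\le32r/\eta$.

Now let $r\le v$. If only epoch $0$ occurs, the regret is at most $2r$. Otherwise, let $e\ge1$ be the last epoch. Each earlier epoch $e'$ has $Q_{e'}\ge6r$, so \eqref{eq:epoch} gives $R_{e'}\le-2^{e'+2}r$. In particular $R_{e-1}+R_e\le0$, and the total regret is nonpositive.

\textbf{Violation.} Each epoch $e<J$ has $Q_e\le6v+2$. If epoch $J$ occurs, there are two cases.

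If $2^J\ge N$, then $R_J\ge-2N$ and \eqref{eq:epoch} give $Q_J\le2r+2$.

Otherwise $\eta>0$ and $2^J\ge4/\eta$. Let $\mathbf y_t$ be a Slater point for round $t$, and put $w=c_t(\x_t)/(c_t(\x_t)+\eta)$. By convexity, $(1-w)\x_t+w\mathbf y_t$ is feasible. Its distance from $\x_t$ is at most $2c_t(\x_t)/\eta$, so
\[
f_t(\x_t)-f_t(\x_t^*)\ge-2c_t(\x_t)/\eta .
\]
Thus $R_J\ge-2^{J-1}Q_J$, and \eqref{eq:epoch} gives $Q_J\le4r$. Summing over the epochs completes the proof.\qed

\section{Proof of the Main Results}
\subsection{Proof of Theorem \ref{thm:plane}}
\textbf{Part (a).} Use the planar pair with $\pi=C/(16T)\le1/16$. The variable $\omega_t$ is independent of the actions in round $t$. Keeping only the first component of the constraints, we get
\[
\frac C{128}\ge\E_{\rm static}\Fit_T\ge\frac1{2n}\sum_{j,t}\E_{\rm static}[\omega_ts_{j,t}]=\frac\pi2\,\E_{\rm static}S .
\]
Hence $\E_{\rm static}S\le T/4$ for every $\delta$. By Lemma \ref{lem:plane}, we can choose $\delta$ so that $\E_{\rm moving}S\le0.3\,T$. Then \eqref{eq:S} gives
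\[
\E_{\rm moving}\Reg_T\ge\frac{\sqrt3}2\cdot\frac{15}{16}\,T-0.3\,T\ge\frac T2 .
\]

Let $\bar\omega_t=t^{-1}\sum_{\tau\le t}\omega_\tau$. The sequence $\bar\omega_T,\dots,\bar\omega_1$ is a nonnegative martingale with mean $\pi$. By Doob's maximal inequality, the event $\mathcal G=\{\max_t\bar\omega_t\le8\pi\}$ has probability at least $7/8$. On $\mathcal G$, the moving instance has $C_t^*\le2t\bar\omega_t\le Ct/T$ for all $t$.

Since $\Reg_T\le2T$, we have $\E_{\rm moving}[\Reg_T\mathbf 1_{\mathcal G}]\ge T/4$. Some realization of the instance in $\mathcal G$ therefore has regret at least $T/4$ in expectation over the seed.

\textbf{Part (b).} We build the instance in pieces, using a counter $k$ that starts at $128$. Suppose that $T_0$ rounds have been fixed, and let $T'=100k(T_0+1)$. The agents' states after these rounds depend only on the seed. Their behavior in the next $T'$ rounds is thus itself an algorithm in the same model. We distinguish two cases for this algorithm.
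\begin{itemize}
\item If $\wFit(0)>T'/k$, append a static piece with expected fit above $T'/k$, and keep $k$. The earlier rounds change the fit by at most $2T_0$, so $\E\,\Fit_{T_0+T'}\ge(T_0+T')/(2k)$.
\item Otherwise, append the piece given by part (a) with $C=128T'/k$, and then increase $k$ by one. The earlier rounds change the regret by at most $2T_0$, so $\E\,\Reg_{T_0+T'}\ge(T_0+T')/5$.
\end{itemize}
Either the second case occurs infinitely often, or the first occurs infinitely often with one value of $k$. In both situations the limit superior is positive.

The path length over the first $t$ rounds of a piece is zero in the first case, and at most $128t/k$ in the second. These rates tend to zero along the sequence of pieces. Each junction adds at most $2$, and there are $O(\log T)$ junctions before round $T$. Hence $C_T^*=o(T)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
The construction needs dimension $1+2K_0M=O(T^2\log(2nT))$. Since $\ell\ge\Delta/2$ and $\lfloor C\rfloor+1\ge(1+C)/2$,
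\[
K_1=\Big\lceil\frac T{\ell(\lfloor C\rfloor+1)}\Big\rceil\le\max\Big\{1,\frac{8T}{\Delta(1+C)}\Big\}.
\]
It follows that $\theta_1T\ge\Gamma_\Delta(C)/8$. Under either hypothesis, the minimum in Lemma \ref{lem:couple} is therefore at most $\theta_1T/16$. That lemma gives
\[
\wReg(C)\ge\frac{\theta_1T}{4\mu}=\min\Big\{\frac T4,\frac{\theta_1T}{16\eta}\Big\}\ge\min\Big\{\frac T4,\frac{\Gamma_\Delta(C)}{128\eta}\Big\},
\]
which is the claim.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
If $\Gamma=T$, all claims follow from $\Reg_T,\Viol_T\le2T$. Otherwise $D<T$ and $N\le2T/D$, so Lemma \ref{lem:copy} applies with $r=2A\Gamma/D$. The condition $r\le v$ is then equivalent to $\Gamma\le B$.

All agents play the same point, so the regret and the violation are sums over the $2D$ copies. This gives $\Reg_T\le128A\Gamma/\eta$ in general, and $\Reg_T\le8A\Gamma$ when $\Gamma\le B$. It also gives
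\[
\Viol_T\le24AJB+16A\Gamma+4D(J+1).
\]
Finally, $J\le L$ and $D(J+1)\le3D\sqrt N\le3\sqrt2\,\Gamma$.\qed

\subsection{Proof of Corollary \ref{cor}}
\textbf{Part (a).} The upper bounds follow from Theorem \ref{thm:upper}, with $B=0$ in the first regime and $B=\Gamma_D(C)$ in the second. For the lower bound, apply Theorem \ref{thm:lower} to two single agents at maximal distance, so that $\Delta=D$. For fit, apply it to the given sets, for which $\kappa\Gamma_\Delta(C)=\Omega(\Gamma_D(C))$.

\textbf{Part (b).} If $\liminf_T\eta_T>0$, use Theorem \ref{thm:upper} with $B=0$.

Conversely, suppose that such a family exists and that $\eta_T\to0$ along a subsequence. Taking $C_T=0$ shows that $V_T=\sup_d\wFit(0)$ is $o(T)$. Put
\[
C_T=\frac{\max\{128V_T,\ \eta_TT\}^2}{T}
\]
on the subsequence, and $C_T=0$ elsewhere. Then $C_T=o(T)$. For large $T$ in the subsequence, $\Gamma_1(C_T)\ge\max\{128V_T,\eta_TT\}$. Theorem \ref{thm:lower} with $\mathcal S_1=\mathcal S_2=[n]$ gives $\sup_d\wReg(C_T)\ge T/128$, a contradiction.\qed

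\end{document}
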